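# How Many Directions Does an Energy-Distance Regularizer Explore? A Water-Filling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized energy distance (GED) is a density-free alternative to entropy regularization, and it is known to produce stochastic optimal policies. We ask in how many directions these policies are stochastic. For the kernel $z^\kappa$, the answer near a smooth optimum is a water-filling law on the curvatures $h_1\le\dots\le h_n$ of the Q-function. The low-temperature limit is random exactly in the directions with $h_j<\lambda$, where $\sum_j(1-h_j/\lambda)_+=1-\kappa$ up to an explicit error of optimal order. When no direction dominates, its normalized covariance is close to a sparsemax of the curvatures. For evenly spaced curvatures with a fixed condition number $\rho>1$, only $\sqrt{2(1-\kappa)n/(\rho-1)}+O(1)$ of the $n$ directions are explored. We also bound the dimension of the support at every temperature, for all four standard GED kernels.

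## 1 Introduction

Entropy regularization requires policy densities, which expressive architectures often do not provide. Zhou, Kuang, Qiu, Li and Wang [1] replace entropy by a generalized energy distance to the uniform distribution, which can be estimated from pairs of sampled actions. They prove that, for suitable kernels, the optimal policy is never a Dirac distribution.

However, a policy in $\mathbb R^n$ can be stochastic and still ignore most directions. This does not happen with entropy. The Gibbs policy has full support, and near an optimum with Hessian $-H$ its covariance at temperature $\alpha$ is approximately $\alpha H^{-1}$. GED rewards distance between actions, and distance is cheapest along the flattest directions. *Which directions does a GED-regularized policy explore?*

We answer this question with a water-filling law. Pour a volume $1-\kappa$ over the curvatures, measuring depth relative to the water level. Up to a controlled error, the submerged directions receive variance proportional to their depth, and the others receive none. The law holds for every positive definite Hessian, with absolute constants.

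The underlying variational problem is a Riesz or logarithmic gas in an anisotropic harmonic trap. For these kernels in high dimension, the earlier results we know concern isotropic traps [2, 3] or a perturbative analysis of the first transition between two curvature levels [4]. Our results hold for arbitrary spectra and assume no shape for the minimizer. Proofs are in the appendices.

## 2 Preliminaries

**Notation:** The action space $\mathcal A\subset\mathbb R^n$ is compact and convex with nonempty interior, and $u$ is the uniform distribution on it. Policies may use any Borel probability measure on $\mathcal A$. For a symmetric matrix $H$ with eigenvalues $h_1\le\dots\le h_n$, let $Z_k(H)$ be the span of the first $k$ eigenvectors. For $\lambda>0$, define

$$B_H(\lambda)=\sum_{j=1}^n\Big(1-\frac{h_j}{\lambda}\Big)_+,\qquad \epsilon(\lambda)=1-\frac{h_1}{\lambda}.$$

A *Lipschitz graph over* a subspace $Z$ is the graph of a Lipschitz map $Z\to Z^\perp$. Its Hausdorff dimension is $\dim Z$.

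**Regularized RL:** Up to a constant, the GED regularizer $-d_\phi^2(q,u)$ is

$$\mathcal F(q)=\mathbb E_{a\sim q}f(a)+\mathbb E_{a,a'\sim q}\,\phi(|a-a'|^2),\qquad f(a)=-2\,\mathbb E_{b\sim u}\,\phi(|a-b|^2).$$

Let $Q=Q^*_\alpha(s,\cdot)$ be the optimal regularized Q-function at a state $s$. The optimal policy $\pi^*_\alpha(\cdot|s)$ solves [1, Theorem 1]

$$\max_q\ \mathbb E_{a\sim q}Q(a)+\alpha\mathcal F(q).\tag{1}$$

**Kernels:** We consider the four families in [1, Table 1]. Each satisfies $-z\phi''(z)\le\theta\phi'(z)$ for $0<z\le\operatorname{diam}(\mathcal A)^2$, with the following $\theta$.

| $\phi(z)$ | $z^\kappa/\kappa$, $0<\kappa<1$ | $\log(1+\kappa z)$ | $z/(z+\kappa)$ | $1-e^{-\kappa z}$ |
|---|---|---|---|---|
| $\theta$ | $1-\kappa$ | $1$ | $2$ | $\kappa\operatorname{diam}(\mathcal A)^2$ |

The factor $1/\kappa$ in the power kernel only rescales $\alpha$. Throughout, $n\ge3$ and $n>2\theta$.

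**The quadratic model:** For the power kernel and $H\succ0$, let $q_H$ be the unique minimizer of

$$\mathbb E_{x\sim q}[x^\top Hx]-\tfrac12\,\mathbb E_{x,y\sim q}\,\phi(|x-y|^2)\tag{2}$$

among probability measures on $\mathbb R^n$ with finite second moment. Theorem 4 shows that $q_H$ is the rescaled low-temperature limit of (1). In this model we also allow $\kappa=0$, meaning $\phi(z)=\log z$ and $\theta=1$.

We use coordinates in which $H$ is diagonal. By uniqueness, $q_H$ is invariant under every coordinate reflection. Hence it has mean zero and covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. Direction $j$ is *explored* if $\sigma_j>0$.

## 3 From Stochasticity to Explored Directions

Section 3.1 gives a dimension bound at any temperature. Section 3.2 gives the two-sided law for the quadratic model, and Section 3.3 transfers it to MDPs.

### 3.1 A Limitation at Every Temperature

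**Theorem 1.** *Let $\phi$ belong to any of the four families, and let $\alpha>0$. Let $Q$ be continuous on $\mathcal A$ and $C^2$ in its interior, and let $q$ solve (1). Fix $a\in\operatorname{supp}q\cap\operatorname{int}\mathcal A$, and put*

$$H=-\nabla^2(Q+\alpha f)(a),\qquad \Lambda=\max\{\lambda>0:B_H(\lambda)\le2\theta\},\qquad k=\#\{j:h_j\le\Lambda\}.$$

*Then $\Lambda$ exists, and near $a$ the support of $q$ lies in a Lipschitz graph over $Z_k(H)$.*

*If consecutive eigenvalues of $G=-\nabla^2Q(a)$ are at least $d>0$ apart, then*

$$k\le\max\Big\{4\theta,\ \sqrt{1+8\theta(2\|G\|+3c)/d}\Big\},\qquad c=4\alpha\,\mathbb E_{b\sim u}\,\phi'(|a-b|^2).$$

Take $\mathcal A=[-1,1]^n$ and one of the first three families. Then $c/\alpha$ is bounded independently of $n$; for the power kernel, keep only two coordinates of $a-b$ in the integral. A bounded Hessian with gaps of order $1/n$ therefore forces local dimension $O(\sqrt{(1+\alpha)n})$. No concavity of $Q$ is needed.

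### 3.2 The Water-Filling Law

In the quadratic model we obtain a converse. We also find that the volume $2\theta$ in Theorem 1 drops to $\theta$ when the water is shallow.

**Theorem 2.** *Let $0\le\kappa<1$, $\theta=1-\kappa$ and $H\succ0$. There is a level $\lambda>h_1$ such that $q_H$ explores direction $j$ if and only if $h_j<\lambda$, and*

$$\theta-2\epsilon(\lambda)\ \le\ B_H(\lambda)\ \le\ \theta+\min\{\theta,\,7\epsilon(\lambda)\}.\tag{3}$$

The error $\epsilon(\lambda)$ is a single term of the sum $B_H(\lambda)$. Section 4 shows that neither the cap $2\theta$ nor the order of the upper error can be improved.

The next theorem describes how the variance is shared.

**Theorem 3.** *In the same setting, define $\lambda_0$ by $B_H(\lambda_0)=\theta$. Put $p_j=\theta^{-1}(1-h_j/\lambda_0)_+$ and $T=\sum_j\sigma_j^2$. Then*

$$\frac12\sum_j\Big|\frac{\sigma_j^2}{T}-p_j\Big|\le20p_1,\qquad 1-2p_1\le2Th_1^{1/\theta}\le1 .$$

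The vector $p$ is the Euclidean projection of $-(h_1,\dots,h_n)/(\theta\lambda_0)$ onto the probability simplex, that is, its sparsemax [5]. Its largest entry is $p_1$. Thus Theorem 3 determines the covariance asymptotically whenever no single direction carries a fixed share of $p$.

### 3.3 Optimal Policies of MDPs

**Assumption 1.** *The function $Q^*(s,\cdot)$ has a unique maximizer $a^*$, which is interior. The functions $Q^*_\alpha(s,\cdot)$ are continuous. As $\alpha\to0$, they converge to $Q^*(s,\cdot)$ uniformly on $\mathcal A$ and in $C^2$ near $a^*$. Finally, $H=-\nabla_a^2Q^*(s,a^*)\succ0$.*

The convergence is automatic when the reward $a\mapsto r(s,a)$ and the transition density $a\mapsto P(\cdot|s,a)\in L^1$ are $C^2$. Indeed, $Q_\alpha^*=r+\gamma PV_\alpha^*$, and $\|V_\alpha^*-V^*\|_\infty=O(\alpha)$ because $\mathcal F$ is bounded.

Let $\lambda_+$ be the largest $\lambda\ge h_1$ that satisfies the right-hand inequality of (3), and let $k_+=\#\{j:h_j\le\lambda_+\}$.

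**Theorem 4.** *Use the power kernel with $0<\kappa<1$. Under Assumption 1,*

$$(4\alpha)^{-1/\theta}\operatorname{Cov}\big(\pi_\alpha^*(\cdot|s)\big)\longrightarrow\operatorname{Cov}(q_H)\qquad(\alpha\to0).$$

*Moreover, for all sufficiently small $\alpha>0$, the entire support of $\pi^*_\alpha(\cdot|s)$ lies in one Lipschitz graph over $Z_{k_+}(H)$.*

Non-quadratic terms of the Q-function may therefore bend the support, but they cannot thicken it beyond dimension $k_+$.

### 3.4 Discussion

**On-policy data.** If direction $j$ is unexplored, then the rewards $-\frac12x^\top Hx+tx_j$, $t\in\mathbb R$, all agree on the support of $q_H$. No amount of data from this policy distinguishes them.

**Scope.** Our results concern the rotation-invariant regularizer $d_\phi$ and unrestricted policies. The algorithm in [1] uses a coordinatewise variant $\tilde d_\phi$, to which they do not apply. Appendix C.5 of [1] attributes the poor performance of $d_\phi$ to gradient variance. The limitation found here is separate and persists with exact gradients; we do not claim that it explains that experiment.

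**Span and dimension.** Our two-sided estimates concern the linear span and the covariance. For Hausdorff dimension we prove only upper bounds.

## 4 Examples

**Evenly spaced curvatures.** Here the law determines the number of explored directions up to an additive constant.

**Corollary 5.** *Let $h_j=1+(j-1)d$ with $d>0$, and let $N=\min\{n,\sqrt{2\theta/d}\}$. The number $k$ of directions explored by $q_H$ satisfies*

$$N-3\le k\le k_+\le N+16 .$$

Taking $d=(\rho-1)/(n-1)$ gives the formula in the abstract. The effect is also visible in small dimension. For $n=17$, $\rho=10$ and $\kappa=1/4$, we have $B_H(h_5)=45/26>2\theta$, so at most four directions are explored.

**Sharpness.** Two known minimizers show that the upper bound in (3) has the right form.

**Proposition 6.** *Let $\lambda$ be the level constructed in the proof of Theorem 2.*

1. *If $0<\kappa<1$, $h_1=h_2=1$ and $h_3\ge1/\kappa$, then $B_H(\lambda)=2\theta$.*
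2. *If $h_1=\dots=h_k=1$ with $k\ge4$, and all other $h_j\ge2$, then $\epsilon(\lambda)=\theta/(k-1-\theta)$ and $B_H(\lambda)=\theta+(1+\theta)\epsilon(\lambda)$.*

*In both cases, lowering the next curvature to any value in $(1,\lambda)$ makes its direction explored.*

## 5 Related Work

**Regularization in RL.** The regularizer and the non-Dirac guarantee are due to Zhou et al. [1]. For finite action sets, Tsallis-type regularizers give policies that are sparse over *actions* [6, 7]. The sparsity here is over *directions* of a continuous action space.

**Explicit equilibrium measures.** Problem (2) is a Riesz energy problem with exponent $s=-2\kappa\in(-2,0]$. For isotropic $H$, the minimizer is supported on a ball or a sphere [2, 8]. Chafaï et al. [3] study when a radial field gives a sphere, and they pursue the general question of when dimension reduction occurs. Frank et al. [9] treat anisotropic problems in the range $s\in[n-3,n)\cap(0,5]$, where nondegenerate minimizers fill ellipsoids. Carrillo and Shu [10] prove collapse for strongly anisotropic kernels in dimension three.

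**Commuting matrix models.** The closest precursor is the work of Aharony and Hartnoll [4], whose model is (2) with $\kappa=0$. They observed that spreading in the flattest directions can suppress spreading in the next ones. They found that the sphere in $k\ge4$ equally flat directions becomes unstable at curvature ratio $(k-2)/(k-3)$, and they expanded the solution near this transition. That ratio is the case $\theta=1$ of Proposition 6(2). They also asked about transitions involving further curvature levels. Theorems 2 and 3 locate the occupied directions of the global minimizer for any number of levels, within the window (3).

**Dimension bounds.** Balagué et al. [11] obtain lower bounds on dimension by averaging the potential around a support point. Lemma 1 starts from their argument and retains the full Hessian. A partial-trace version appears in [12, Lemma 4.2]. Kryvonos and Matzke [13] obtain upper bounds on polytopes, where mass moves to low-dimensional faces. The passage from a quadratic inequality to a Lipschitz graph in Lemma 2 is familiar from optimal transport [14].

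## 6 Conclusion

At low temperature, a GED-regularized policy with a power kernel explores the directions below a water level determined by the Hessian. For evenly spaced curvatures with a fixed condition number, there are only order $\sqrt n$ of them. The exact Hausdorff dimension of the support for a general Hessian remains open.

## A Proofs for Section 3

### A.1 Equilibrium Conditions

Let $q$ be a compactly supported probability measure. Writing $z=x-y$, define

$$U(x)=\tfrac12\int\phi(|z|^2)\,dq(y),\quad m(x)=\int\phi'(|z|^2)\,dq(y),\quad S(x)=-2\int\phi''(|z|^2)\,zz^\top dq(y).$$

Then $S\succeq0$ and $\operatorname{tr}S\le2\theta m$. For the power and logarithmic kernels,

$$m=\int|z|^{-2\theta}dq,\qquad S=2\theta\int|z|^{-2\theta-2}zz^\top dq,\qquad \operatorname{tr}S=2\theta m .$$

We say that $q$ is *in equilibrium* with a field $W$ on a set $\Omega$ if every point of $\Omega\cap\operatorname{supp}q$ minimizes $W-U$ over $\Omega$.

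A solution of (1) is in equilibrium on $\mathcal A$ with $W=-(Q+\alpha f)/(4\alpha)$. To see this, differentiate (1) along $(1-t)q+t\delta_x$. This gives $(W-U)(x)\ge\int(W-U)\,dq$ for every $x\in\mathcal A$, and continuity gives equality on the support.

For (2), put $W(x)=\frac12x^\top Hx$. We use the following standard facts; see [15, Chapter 4] or the argument of [12, Lemma 3.1].

- The minimizer exists, is unique and has compact support.
- For some constant $c$, it satisfies $W-U\le c$ on its support and $W-U\ge c$ Lebesgue-almost everywhere.
- For $\kappa>0$, a compactly supported measure in equilibrium on $\mathbb R^n$ is the minimizer, by convexity of the energy.

Since $U$ is subharmonic, averaging over small balls extends $U\le W-c$ to every point. Thus $q_H$ is in equilibrium on $\mathbb R^n$, including when $\kappa=0$.

**Lemma 1.** *Let $q$ be in equilibrium with $W\in C^2$ on an open set $\Omega$, and let $x\in\Omega\cap\operatorname{supp}q$. Then $0<m(x)<\infty$, and*

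$$\nabla W(x)=\int\phi'(|z|^2)\,z\,dq(y),\qquad \nabla^2W(x)\succeq m(x)I-S(x).\tag{4}$$

*If $\nabla^2W(x)\preceq H$, and $s_1\ge\dots\ge s_n$ are the eigenvalues of $S(x)$, then*

$$s_j\ge(m(x)-h_j)_+\quad\text{for all }j,\qquad B_H(m(x))\le2\theta.\tag{5}$$

*Proof.* For the three smooth families, $U$ is $C^2$ with Hessian $mI-S$, so (4) is the usual condition for a minimum.

For the power and logarithmic kernels, let $\psi(z)=\frac12\phi(|z|^2)$. This function is subharmonic, with $\Delta\psi=(n-2\theta)|z|^{-2\theta}$ away from the origin. The quantities

$$r^{-2}\big(\operatorname{avg}_{|v|=r}\psi(z+v)-\psi(z)\big)$$

are therefore nonnegative. As $r\to0$, they tend to $(n-2\theta)|z|^{-2\theta}/(2n)$, with value $+\infty$ at $z=0$. Their integrals against $q$ stay bounded, because $U(x+v)-U(x)\le W(x+v)-W(x)$. Fatou's lemma gives $m(x)<\infty$. In particular, $q(\{x\})=0$.

For all $z\ne0$ and $r>0$,

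$$\int_{|v|\le1}|\psi(z+rv)-\psi(z)-r\nabla\psi(z)\cdot v|\,dv\le Cr^2|z|^{-2\theta}.$$

By scaling, it suffices to check this for $|z|=1$. Use Taylor's theorem when $r\le1/2$. Use local integrability and subquadratic growth of $\psi$ when $r>1/2$.

Let $g=\int\nabla\psi(z)\,dq(y)$. Dominated convergence gives the following expansion in $L^1$ of the unit ball of $v$:

$$(W-U)(x+rv)-(W-U)(x)=r(\nabla W(x)-g)\cdot v+\tfrac{r^2}{2}v^\top(\nabla^2W-mI+S)(x)\,v+o(r^2).$$

The left side is nonnegative. Dividing first by $r$ and then by $r^2$ proves (4).

Finally, $S\succeq mI-H$ and $S\succeq0$, so Weyl's monotonicity theorem gives $s_j\ge(m-h_j)_+$. Summing and using $\operatorname{tr}S\le2\theta m$ completes (5). ∎

**Lemma 2.** *In the setting of Lemma 1, let $\Omega$ be convex. Suppose that $\nabla^2W\succeq H-\zeta I$ on $\Omega$, and that $m+\zeta\le\lambda'<h_{k+1}$ on $\Omega\cap\operatorname{supp}q$. Then $\Omega\cap\operatorname{supp}q$ lies in a Lipschitz graph over $Z_k(H)$.*

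*Proof.* Let $x$ and $x+v$ belong to this set. Equilibrium, concavity of $\phi$, and (4) give

$$W(x+v)-W(x)=U(x+v)-U(x)\le\nabla W(x)\cdot v+\tfrac12m(x)|v|^2 .$$

Taylor's theorem then yields $v^\top Hv\le\lambda'|v|^2$. Write $v=v_\parallel+v_\perp$ relative to $Z_k(H)$. We obtain

$$(h_{k+1}-\lambda')|v_\perp|^2\le(\lambda'-h_1)|v_\parallel|^2 .$$

On this set, the perpendicular component is therefore a Lipschitz function of the parallel component. Extend that function to all of $Z_k(H)$. ∎

### A.2 Proof of Theorem 1

Multiplying $H$ by a positive constant changes neither $k$ nor $Z_k(H)$. For the first claim we may therefore take $H=\nabla^2W(a)$.

The set defining $\Lambda$ contains $m(a)$ by (5). It is bounded because $B_H(\lambda)\to n>2\theta$ as $\lambda\to\infty$. Hence $\Lambda$ exists. Apply (5) at support points $x\to a$, with the matrices $\nabla^2W(x)\to H$. This gives $\limsup_{x\to a} m(x)\le\Lambda$. If $k<n$, Lemma 2 applies on a small ball around $a$ with any $\lambda'\in(\Lambda,h_{k+1})$. If $k=n$, there is nothing to prove.

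For the second claim, return to the normalization in the theorem. Then $H=G+cI-4\alpha S_u(a)$, where $S_u$ is the matrix $S$ of the measure $u$. Let $g_1\le\dots\le g_n$ be the eigenvalues of $G$. The numbers $g_j+c-h_j$ are nonnegative by Weyl's theorem, and their sum is $4\alpha\operatorname{tr}S_u(a)\le2\theta c$. Also, $\sum_{j\le k}(\Lambda-h_j)\le2\theta\Lambda$. Pairing index $j$ with $k+1-j$ gives

$$\frac{d(k^2-1)}4\le\sum_{j\le k}|g_j+c-\Lambda|\le2\theta(\Lambda+c).$$

If $k\ge4\theta$, then $k(\Lambda-h_k)\le2\theta\Lambda$ implies $\Lambda\le2h_k\le2(\|G\|+c)$. Substitution proves the bound. ∎

### A.3 The Upper Bound on the Water Level

From now on, $\phi$ is the power or logarithmic kernel. To improve $2\theta$ to $\theta$, we show that in shallow water a single direction uses about half of the trace of $S$.

**Lemma 3.** *Let $q$ be supported in an open convex set $\Omega$ and be in equilibrium there. Suppose that $hI\preceq\nabla^2W\preceq H$ on $\Omega$, with $h>0$. Put $\lambda=\sup_{\operatorname{supp}q}m$, $\epsilon=1-h/\lambda$ and $T=\operatorname{tr}\operatorname{Cov}(q)$. Then*

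$$h\le(2T)^{-\theta}\le\lambda<\infty,\qquad B_H(\lambda)\le\theta+\min\{\theta,7\epsilon\}.$$

*Proof.* By (5) and $n>2\theta$, we have $\lambda<\infty$ and $B_H(\lambda)\le2\theta$. Since $q$ has no atoms, $T>0$.

Translate so that $q$ has mean zero. For $x\in\operatorname{supp}q$, put $A=\int|x-y|^2dq(y)=|x|^2+T$. Jensen's inequality gives

$$A^{-\theta}\le m(x)\le\lambda,\qquad (2T)^{-\theta}\le\mathbb Em\le\lambda .\tag{6}$$

The integrand in the first identity of (4) is antisymmetric in $x$ and $y$. Hence $\mathbb E\nabla W=0$, and

$$\mathbb E[\nabla W(y)\cdot y]=\tfrac12\mathbb E|y-y'|^{2\kappa}\le T(2T)^{-\theta}.$$

Average the inequality $(\nabla W(x)-\nabla W(y))\cdot(x-y)\ge h|x-y|^2$ over $y$. This gives

$$\nabla W(x)\cdot x\ge hA-T(2T)^{-\theta}\ge hA-\lambda T.\tag{7}$$

Averaging the first inequality of (7) over $x$ yields $h\le(2T)^{-\theta}$. Together with (6), this implies

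$$T/A\le\tfrac12(\lambda/h)^{1/\theta}=\tfrac12(1-\epsilon)^{-1/\theta}.\tag{8}$$

For $t\ge0$, integrate $(x\cdot z)^2\ge2t(x\cdot z)|z|^2-t^2|z|^4$ against $|z|^{-2\theta-2}dq(y)$. Use (4), (7), and $\int|z|^{2\kappa}dq\le A^\kappa\le\lambda A$. The result is

$$\frac{x^\top S(x)x}{2\theta}\ge2t(hA-\lambda T)-t^2\lambda A .$$

For $x\ne0$, the choice $t=|x|^2/A$ shows that

$$s_1\ge2\theta\,(2h-\lambda-\lambda T/A).$$

This also holds for $x=0$, where the right side is nonpositive.

We have $(m(x)-h_1)_+\le\epsilon\lambda$. Applying (5) to the indices $j\ge2$, and then using (8), gives

$$\sum_j(m(x)-h_j)_+\le\epsilon\lambda+2\theta\lambda-s_1\le\lambda\big(5\epsilon+\theta(1-\epsilon)^{-1/\theta}\big).$$

Take the supremum over $x$. If $\epsilon<\theta/7$, Bernoulli's inequality gives

$$\theta(1-\epsilon)^{-1/\theta}\le\frac{\theta}{1-\epsilon/\theta}\le\theta+\tfrac76\epsilon,$$

and so $B_H(\lambda)\le\theta+7\epsilon$. If $\epsilon\ge\theta/7$, the same bound follows from $B_H(\lambda)\le2\theta$. ∎

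### A.4 Proofs of Theorems 2 and 3

Let $q=q_H$, $\lambda=\sup_{\operatorname{supp}q}m$ and $\epsilon=\epsilon(\lambda)$. Lemma 3 applies with $h=h_1$. Below, $x,y\sim q$ are independent, $\|\cdot\|$ is the $L^2(q)$ norm, and

$$X=|x|^2,\qquad F=X-T,\qquad \omega_j=\mathbb E[x_j^2X],\qquad w(x,y)=|x-y|^{-2\theta}.$$

For bounded functions on the support, define

$$Lg(x)=\int w(x,y)\,(g(x)-g(y))\,dq(y),$$

$$K(g,g')=\mathbb E[w(x,y)g(x)g'(y)]+\mathbb E[(\lambda-m)gg']=\lambda\,\mathbb E[gg']-\mathbb E[g\,Lg'].$$

All these integrals converge absolutely, because $m\le\lambda$. The symmetric form $K$ is positive semidefinite: we have $\lambda-m\ge0$, and

$$w(x,y)=\frac1{\Gamma(\theta)}\int_0^\infty t^{\theta-1}e^{-t|x-y|^2}dt$$

is a mixture of Gaussian kernels. Since $K(g,1)=\lambda\mathbb Eg$, the Cauchy–Schwarz inequality for $K$ gives the first relation below. The second holds because (4) says that $Lx_j=h_jx_j$.

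$$K(g,g)\ge\lambda(\mathbb Eg)^2,\qquad K(g,x_j)=(\lambda-h_j)\,\mathbb E[gx_j].\tag{9}$$

**Lemma 4.** *For every $j$, $(\lambda-h_j)\,\omega_j\ge\theta\lambda\sigma_j^4$. Moreover, $\sigma_j>0$ if and only if $h_j<\lambda$.*

*Proof.* We estimate $I_j=\mathbb E[x_jy_j|x-y|^{2\kappa}]$ in two ways.

First, write $|x-y|^{2\kappa}=w(x,y)\,(|x|^2+|y|^2-2\sum_ix_iy_i)$. Then

$$I_j=2K(x_jX,x_j)-2\sum_iK(x_ix_j,x_ix_j),$$

because the terms containing $\lambda-m$ cancel. By (9) and positivity of $K$,

$$I_j\le2(\lambda-h_j)\omega_j-2K(x_j^2,x_j^2).\tag{10}$$

Second, reflect the $j$th coordinate of $y$. This preserves $q$ and changes $b=|x-y|^2$ into $b'=b+4x_jy_j$. Hence

$$-I_j=\tfrac12\mathbb E\big[x_jy_j(b'^\kappa-b^\kappa)\big].$$

We have $b'^\kappa-b^\kappa=\kappa\int_b^{b'}t^{-\theta}dt$. The mean of the convex function $t^{-\theta}$ over an interval is at most the mean of its endpoint values. Therefore

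$$-I_j\le\kappa\,\mathbb E\big[x_j^2y_j^2(b^{-\theta}+b'^{-\theta})\big]=2\kappa\,\mathbb E[w\,x_j^2y_j^2]\le2\kappa K(x_j^2,x_j^2).\tag{11}$$

Adding (10) and (11), and using (9), gives

$$(\lambda-h_j)\omega_j\ge\theta K(x_j^2,x_j^2)\ge\theta\lambda\sigma_j^4.$$

In particular, $\sigma_j>0$ implies $h_j<\lambda$. Conversely, if $\sigma_j=0$, then $S_{jj}=0$ on the support. By (4), $h_j\ge m(x)$ at every support point, so $h_j\ge\lambda$. ∎

The next lemma says that in shallow water the policy concentrates near a sphere.

**Lemma 5.** *Let $\tau=(1+\theta)\epsilon/\theta$. Then $\|F\|\le\tau\|X\|$, and hence $T^2\ge(1-\tau^2)\,\mathbb EX^2$.*

*Proof.* The identity $|x|^2-|y|^2=2x\cdot(x-y)-|x-y|^2$ and (4) give

$$LX(x)=2x^\top Hx-\int|x-y|^{2\kappa}dq(y).$$

For $\kappa>0$, the last integral is $2\kappa U(x)$. By equilibrium, it equals $\kappa x^\top Hx$ plus a constant on the support. For $\kappa=0$, it equals $1$. In both cases,

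$$LF=LX=(1+\theta)\,x^\top Hx+\text{const}.$$

Put $D=\lambda X-x^\top Hx$. Lemma 4 shows that $0\le D\le\epsilon\lambda X$ on the support. Since $\mathbb EF=0$ and $\mathbb E[FX]=\|F\|^2$,

$$0\le K(F,F)=-\theta\lambda\|F\|^2+(1+\theta)\mathbb E[FD]\le-\theta\lambda\|F\|^2+(1+\theta)\epsilon\lambda\|F\|\,\|X\| .$$

This proves the first claim. The second follows from $T^2=\|X\|^2-\|F\|^2$. ∎

**Proof of Theorem 2.** Lemma 4 identifies the explored directions. It also gives $\lambda>h_1$, since $T>0$. Lemma 3 gives the upper bound in (3).

For the lower bound, use Lemma 4, the Cauchy–Schwarz inequality and Lemma 5:

$$B_H(\lambda)\ge\theta\sum_{j:\,\sigma_j>0}\frac{\sigma_j^4}{\omega_j}\ge\theta\,\frac{T^2}{\mathbb EX^2}\ge\theta(1-\tau^2)_+\ge\theta(1-\tau)\ge\theta-2\epsilon .\qquad∎$$

**Proof of Theorem 3.** We first show that

$$\epsilon\le2\theta p_1.\tag{12}$$

If $\lambda\le\lambda_0$, then $\epsilon\le\epsilon(\lambda_0)=\theta p_1$. Otherwise, note that

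$$\frac{B_H(t)}{\epsilon(t)}=\sum_j\frac{(t-h_j)_+}{t-h_1}$$

is nondecreasing for $t>h_1$ and equals $1/p_1$ at $t=\lambda_0$. Hence $\epsilon\le p_1B_H(\lambda)\le2\theta p_1$.

Lemma 3, Bernoulli's inequality and (12) now give

$$1\ge2Th_1^{1/\theta}\ge(1-\epsilon)^{1/\theta}\ge1-2p_1 .$$

For the remaining claim, we may assume $p_1\le1/20$, since its left side is at most $1$. Then $\tau\le4p_1\le1/5$. Put $r_j=\theta^{-1}(1-h_j/\lambda)_+$. Lemma 4 gives $r_j\omega_j\ge\sigma_j^4$, so $r_j+\omega_j/T^2\ge2\sigma_j^2/T$ by the AM–GM inequality. Equivalently,

$$\sigma_j^2/T-r_j\le\mathbb E[x_j^2F]/T^2 .$$

Summing positive parts and using Lemma 5, we obtain

$$\sum_j\Big(\frac{\sigma_j^2}T-r_j\Big)_+\le\frac{\mathbb E[X|F|]}{T^2}\le\frac{\tau}{1-\tau^2}\le5p_1 .$$

The differences $r_j-p_j$ all have the same sign. By (3) and (12),

$$\sum_j(r_j-p_j)_+=\big(B_H(\lambda)/\theta-1\big)_+\le7\epsilon/\theta\le14p_1 .$$

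Both $(\sigma_j^2/T)_j$ and $p$ are probability vectors. Half their $\ell_1$ distance is therefore $\sum_j(\sigma_j^2/T-p_j)_+\le19p_1$. ∎

### A.5 Proof of Theorem 4

Let $\tilde Q_\alpha=Q_\alpha^*(s,\cdot)+\alpha f$. The function $f$ is $C^2$, because the kernel has locally integrable second derivatives and $u$ has a bounded density. So $\tilde Q_\alpha$ converges as in Assumption 1. Let $a_\alpha$ be a maximizer of $\tilde Q_\alpha$. Then $a_\alpha\to a^*$.

Let $R$ be the largest distance from $a_\alpha$ to a point in the support of the policy. For every support point $a$, equilibrium and $U\ge0$ give

$$\tilde Q_\alpha(a_\alpha)-\tilde Q_\alpha(a)\le4\alpha U(a)\le\frac{2\alpha}{\kappa}(2R)^{2\kappa}.$$

The right side is $O(\alpha)$, so the support shrinks to $a^*$. For small $\alpha$, the left side is then at least $\frac{h_1}4|a-a_\alpha|^2$. Taking the farthest support point gives $R=O(\ell)$, where $\ell=(4\alpha)^{1/(2\theta)}$.

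Let $q_\alpha$ be the law of $(a-a_\alpha)/\ell$ under the policy. These measures are supported in a fixed open ball $\Omega$. Since $4\alpha\ell^{2\kappa}=\ell^2$, the measure $q_\alpha$ is in equilibrium on $(\mathcal A-a_\alpha)/\ell$ with the field

$$W_\alpha(x)=\ell^{-2}\big(\tilde Q_\alpha(a_\alpha)-\tilde Q_\alpha(a_\alpha+\ell x)\big).$$

These domains exhaust $\mathbb R^n$, and $W_\alpha\to\frac12x^\top Hx$ in $C^2$ on compact sets.

Along any weakly convergent subsequence of $q_\alpha$, the potentials converge locally uniformly. Each support point of the limit is a limit of support points. The limit is therefore in equilibrium with $\frac12x^\top Hx$ on $\mathbb R^n$, so it equals $q_H$. The supports are uniformly bounded, so the covariances converge. This proves the first claim.

On $\Omega$ we have $H-\zeta_\alpha I\preceq\nabla^2W_\alpha\preceq H+\zeta_\alpha I$, with $\zeta_\alpha\to0$. Let $\lambda_\alpha$ be the supremum of $m$ over the support, for the measure $q_\alpha$. Lemma 3 gives $\lambda_\alpha\ge h_1-\zeta_\alpha$ and

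$$B_{H+\zeta_\alpha I}(\lambda_\alpha)\le\theta+\min\Big\{\theta,\ 7\Big(1-\frac{h_1-\zeta_\alpha}{\lambda_\alpha}\Big)\Big\}.$$

Hence $\limsup_{\alpha\to0}\lambda_\alpha\le\lambda_+$. If $k_+<n$, apply Lemma 2 on $\Omega$ with $\lambda'\in(\lambda_+,h_{k_++1})$, and undo the rescaling. If $k_+=n$, the claim is trivial. ∎

## B Proofs for Section 4

**Proof of Corollary 5.** We have

$$B_H(h_j)=\frac{d\,j(j-1)}{2h_j},\qquad\epsilon(h_j)=\frac{d(j-1)}{h_j}.$$

If $1\le j\le N-3/2$, then

$$B_H(h_j)+2\epsilon(h_j)\le d(j-1)(j+4)/2<\theta.$$

The function $B_H+2\epsilon$ is increasing, so (3) implies $h_j<\lambda$. Thus $k\ge N-3$. Also $k\le k_+$, because $\lambda\le\lambda_+$.

The function $t\mapsto\sum_i(t-h_i)_+-\theta t-7(t-h_1)$ is convex, and it is nonpositive at $h_1$ and at $\lambda_+$. Hence it is nonpositive at $h_j$ for $j=k_+$. Since $\theta\le1$, this gives $d\,j(j-1)/2\le\theta+8d(j-1)$, that is, $(j-1)(j-16)\le2\theta/d$. Together with $k_+\le n$, this proves $k_+\le N+16$. ∎

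**Proof of Proposition 6.** We use the following known solutions of (2) for $H=I$ [2, 8]. In $\mathbb R^2$ with $0<\kappa<1$, the minimizer has density proportional to $(R^2-|x|^2)^{-\kappa}$ on a disc of some radius $R$. In $\mathbb R^k$ with $k\ge4$ and $0\le\kappa<1$, it is uniform on a centered sphere; see also [3, Theorem 1.4].

(1) Here $B_H(1/\kappa)=2\theta$, so Theorem 2 gives $\lambda\le1/\kappa\le h_3$. Thus $q_H$ is the planar minimizer. The function $W-U$ is constant on the disc. At its center, the expansion in Lemma 1 therefore gives $I=mI-S$ on the plane. Taking traces yields $2=(2-2\theta)m$, so $m=1/\kappa$. Hence $\lambda=1/\kappa$.

(2) Here $B_H(2)=k/2\ge2\theta$, so $\lambda\le2$ and $q_H$ is uniform on a sphere in $\mathbb R^k$. By symmetry, $m=\lambda$ on the sphere. Let $t$ be the cosine of the angle between $x$ and $y$. Taking the inner product of the first identity in (4) with $x$ gives

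$$1=\lambda-\int w\,t\,dq(y).$$

So $\epsilon=1-1/\lambda$ is the mean of $t$ under the density proportional to $(1-t)^{-\theta}(1-t^2)^{(k-3)/2}$ on $[-1,1]$. This is a rescaled beta distribution, with mean $\theta/(k-1-\theta)$. Hence $B_H(\lambda)=k\epsilon=\theta+(1+\theta)\epsilon$.

Finally, lower the next curvature to a value in $(1,\lambda)$, and suppose its direction remains unexplored. By Lemma 4, all later directions are unexplored too. The minimizer is then the same disc or sphere, with the same level $\lambda$. This contradicts Lemma 4. ∎
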